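\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title{\LARGE\bf How Simply Can One Show That Stochastic Approximation Iterates Are Nearly Gaussian?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic approximation (SA) solves an equation $F(x)=0$ from noisy evaluations of $F$. Haque, Wang, Zhang and Maguluri bounded the Wasserstein-1 distance between the rescaled SA iterate and a Gaussian with recursively defined covariance, for constant, polynomial and harmonic step-sizes. We give a short, self-contained proof of their theorem that treats all three schedules at once. It allows a singular noise covariance and removes an extra factor from the transient term.

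The main step is a central limit bound for matrix-weighted sums. We replace the summands by Gaussians one at a time and charge each replacement to the increase it causes in the log-determinant of the Gaussian covariance. These charges telescope, so the proof needs neither a Stein equation nor a lower bound on the covariance of the sum.
\end{abstract}

\section{Introduction}
To locate a root $x^*$ of a map $F:\R^d\to\R^d$ that is observed with noise $M_k$, stochastic approximation (SA) \cite{RM} runs
\begin{equation}\label{eq:SA}
x_{k+1}=x_k+\alpha_k\bigl(F(x_k)+M_k\bigr).
\end{equation}
It is classical that the rescaled error $y_k=(x_k-x^*)/\sqrt{\alpha_k}$ is asymptotically normal for suitable diminishing step-sizes \cite{Fabian}. Haque, Wang, Zhang and Maguluri \cite[Theorem 4.1]{HWZM} gave a finite-time version. If $F$ is linear near $x^*$ up to an error of order $1+\delta$, then the Wasserstein-1 distance from $y_k$ to an explicit Gaussian is of order at most $\alpha_k^{\delta/2}+\sqrt{\alpha_k}\log(1/\alpha_k)$, plus a transient. Their proof uses the regularity theory of the multivariate Stein equation, a study of the covariance sequence, two auxiliary processes, and a separate calculation for each schedule. This raises a question:
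\begin{center}
\textit{How little is needed to prove this bound?}
\end{center}
We show that Taylor's formula, a determinant identity and one integral comparison suffice, together with the usual Lyapunov estimates.

\subsection{Main Contributions}
\textbf{An elementary bound for weighted sums:} Theorem \ref{thm:clt} compares a sum of independent vectors, with arbitrary matrix weights, to the Gaussian of the same covariance. Its proof takes half a page and replaces both the Stein analysis and the covariance analysis of \cite{HWZM}.

\textbf{One argument for every step-size:} We measure time by $t_k=\sum_{i<k}\alpha_i$. The three sets of hypotheses in \cite{HWZM} become cases of one condition, and one sequence dominates every remainder term. The result is Theorem \ref{thm:main}, which contains their theorem (Corollary \ref{cor:source}).

\section{Related Literature}
\paragraph{Finite-time normality of SA:} The closest work is \cite{HWZM}. We keep its plan of comparing $y_k$ with a linear recursion, its use of Lyapunov estimates, and its observation that the local bound on the nonlinearity holds globally. Unrolling the recursion into one weighted sum plus remainders is standard. It is suggested in a remark of \cite{HWZM} and used by Zhang and Xie \cite{ZX1}, who build on Kong and Srikant \cite{KS}. They obtain Wasserstein-$p$ rates without a logarithm for Markovian noise and diminishing step-sizes, by means of Stein couplings. Their result assumes a nonsingular noise covariance, more than four moments, $\delta=1$ and a moment bound on the iterates, so it does not contain the theorem proved here.

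\paragraph{Constant step-size SA:} Gaussian approximations of the stationary law appear in \cite{Wang,ZX2,Seo}. Seo \cite{Seo} also combines Lindeberg replacement with Gaussian smoothing, for strongly convex stochastic gradient descent with bounded Markovian noise. His smoothing comes from a nondegenerate Gaussian initial condition, and a block estimate is transferred to stationarity by contractivity of the update. Neither device is available under our assumptions.

\paragraph{Lindeberg's method in Wasserstein distance:} Replacing summands one at a time is due to Lindeberg \cite{Lin}. R\"ollin \cite{Rollin} combined it with Stein's method and a small added Gaussian for scalar martingales; see \cite{FKS} for multivariate Wasserstein-$p$ bounds of this type. The nearest precursor of Theorem \ref{thm:clt} is due to Wu, Wei and Rinaldo \cite[Section 3.2]{WWR}. Their martingale bound has the same kind of summands and already features a log-determinant. It relies on regularity of the Stein solution and carries a second logarithm, one more than the theorem of \cite{HWZM} permits. For standardized independent sums, Rai\v{c} \cite{Raic} removes the logarithm altogether by a finer use of Stein's method.

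\paragraph{Determinant potentials:} The telescoping inequality we use is the elliptical potential lemma from regression and linear bandits \cite{LW,APS}. Thus the individual tools are known. Our contribution is to combine them into a short proof, and we reprove each of them where it is used.

\section{Problem Setup}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\preceq$ for the semidefinite order, and $Z$ for a standard Gaussian vector in $\R^d$. The Wasserstein-1 distance $\dW(X,Y)$ is the infimum of $\E\|X-Y\|$ over couplings. By Kantorovich--Rubinstein duality, it is also the supremum of $\E h(X)-\E h(Y)$ over 1-Lipschitz functions $h$. The assumptions below are those of \cite{HWZM}.

\begin{assumption}\label{as:lyap}
There are a differentiable function $\Phi$, a norm $\|\cdot\|_s$ and constants $\gamma,L_s,l,u>0$ such that, for all $x,y$,
\begin{gather*}
\langle\nabla\Phi(x-x^*),F(x)\rangle\le-2\gamma\Phi(x-x^*),\qquad l\Phi(x)\le\|x\|^2\le u\Phi(x),\\
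\Phi(y)\le\Phi(x)+\langle\nabla\Phi(x),y-x\rangle+\tfrac{L_s}{2}\|y-x\|_s^2.
\end{gather*}
\end{assumption}

\begin{assumption}\label{as:op}
The map $F$ is $L_F$-Lipschitz. There are a Hurwitz matrix $J$ and constants $r,C_r>0$ and $\delta\in(0,1]$ such that $R(x):=F(x)-J(x-x^*)$ satisfies $\|R(x)\|\le C_r\|x-x^*\|^{1+\delta}$ whenever $\|x-x^*\|<r$.
\end{assumption}

\begin{assumption}\label{as:noise}
There is a filtration $(\cF_k)$ such that $x_0$ is $\cF_0$-measurable and $M_k=A_k+b_k$, where $A_k$ and $b_k$ are $\cF_{k+1}$-measurable with conditional mean zero given $\cF_k$. Moreover, $\E[\|A_k\|^2\mid\cF_k]\le L_A\|x_k-x^*\|^2$, and the $b_k$ are i.i.d.\ with covariance $\Sigma_b$ and $\E\|b_k\|^3=B_3<\infty$.
\end{assumption}
\begin{remark}
In the notation of \cite{HWZM}, $A_k=A(v_k,x_k)$ and $b_k=b(w_k)$. As in that paper's proofs, the noise is understood to be centered given the past. We do not ask that $\Sigma_b$ be invertible or that $A_k$ be independent of $b_k$.
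\end{remark}

\begin{assumption}\label{as:step}
The step-sizes are $\alpha_k=\alpha/(k+K)^\xi\le1$, with $\alpha>0$, $K\ge2$ and $\xi\in[0,1]$.
\end{assumption}

Throughout, $C$ is a constant that may change from line to line. It depends only on $d$, $\xi$, $J$, $\Sigma_b$ and the constants and norm in Assumptions \ref{as:lyap}--\ref{as:noise}. In particular, it does not depend on $k$, $\alpha$, $K$ or $x_0$.

\section{Normality of the Rescaled Iterates}
Let $\cE_0=\E\|y_0\|^2<\infty$, and put
\[
\epsilon_k=\frac{\xi}{2(k+K)},\qquad P_k=(1+\epsilon_k)I+\alpha_kJ.
\]
The matrix $P_k$ is $I+\alpha_kJ_k^{(\alpha,\xi)}$ in \cite{HWZM}, so the covariance sequence of that paper is
\begin{equation}\label{eq:Sigma}
\Sigma_0=\E[y_0y_0^T],\qquad \Sigma_{k+1}=P_k\Sigma_kP_k^T+\alpha_k\Sigma_b.
\end{equation}
Let $V$ be the positive definite solution of $JV+VJ^T+I=0$, and define
\[
\iota=\frac1{4\lambda_{\max}(V)},\qquad \eta=\min\Bigl(\frac\iota2,\frac{3\gamma}4\Bigr),\qquad
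t_k=\sum_{i<k}\alpha_i,\qquad \kappa=\max_{k\ge0}\frac{\epsilon_k}{\alpha_k}=\frac{\xi}{2\alpha K^{1-\xi}}.
\]
The rates $\iota$ and $\eta$ are the same as in \cite{HWZM}. The number $\kappa$ bounds the exponential rate at which $\sqrt{\alpha_k}$ decays as a function of $t_k$. The following theorem is proved in Appendix \ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:lyap}--\ref{as:step} hold. There is an $\bar\alpha\in(0,1/2]$, depending on the same quantities as $C$, such that if
\begin{equation}\label{eq:cond}
\alpha_0\le\bar\alpha\qquad\text{and}\qquad\kappa\le\tfrac14\min(\iota,3\delta\gamma),
\end{equation}
then for all $k\ge1$, with $\bar\cE_0=\cE_0^{1/2}+\cE_0^{(1+\delta)/2}$,
\begin{equation}\label{eq:main}
\dW(y_k,\Sigma_k^{1/2}Z)\le C\Bigl(\alpha_k^{\delta/2}+\sqrt{\alpha_k}\,\log\frac1{\alpha_k}+\bar\cE_0\,e^{-\eta t_k}\Bigr).
\end{equation}
\end{theorem}

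Substituting the three schedules gives the main theorem of \cite{HWZM}; see Appendix \ref{app:cor}.

\begin{corollary}\label{cor:source}
Under Assumptions \ref{as:lyap}--\ref{as:step}, the following hold for all $k\ge1$, where $n=k+K$.
\begin{enumerate}
\item If $\xi=0$ and $\alpha$ is small enough, then
\[
\dW(y_k,\Sigma_k^{1/2}Z)=\mathcal O\bigl(\alpha^{\delta/2}+\sqrt\alpha\log(1/\alpha)+\cE_0e^{-\eta\alpha k}\bigr).
\]
\item If $\xi\in(0,1)$ and $K$ is large enough, then
\[
\dW(y_k,\Sigma_k^{1/2}Z)=\mathcal O\bigl(n^{-\xi\delta/2}+n^{-\xi/2}\log n+\cE_0e^{-\frac{\eta\alpha}{1-\xi}n^{1-\xi}}\bigr).
\]
\item If $\xi=1$, $\iota\alpha>2$, $3\delta\gamma\alpha>2$ and $K$ is large enough, then
\[
\dW(y_k,\Sigma_k^{1/2}Z)=\mathcal O\bigl(n^{-\delta/2}+n^{-1/2}\log n+\cE_0n^{-\eta\alpha}\bigr).
\]
\end{enumerate}
In case 1 the implied constant is independent of $\alpha$. In cases 2 and 3 it may depend on $\alpha$ and $K$, as in \cite{HWZM}.
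\end{corollary}

In \cite{HWZM} each transient term has a further factor $\tau_k\ge1$, which is unbounded when $2\iota=3\gamma$. That factor is not needed.

\begin{remark}
In case 1, how small $\alpha$ must be depends on the law of $x_0$, but only so that $\bar\cE_0$ can be written as $\mathcal O(\cE_0)$. A bound that is uniform in both $\alpha$ and $x_0$, as \eqref{eq:main} is, needs the square root. Indeed, take $d=1$, $F(x)=-x$, $A_k=0$ and $y_0=s>0$. The distance at $k=1$ is at least $\E y_1=(1-\alpha)s$, whereas $\cE_0=s^2$; now let $\alpha\to0$ and then $s\to0$. The explicit bounds in the appendix of \cite{HWZM} contain such square-root terms too.
\end{remark}

\subsection{Removing the logarithm for nonsingular noise}
The next statement is a by-product, proved in Appendix \ref{app:log}. It is not used for the results above.

\begin{proposition}\label{prop:log}
If $\Sigma_b$ is invertible, then Theorem \ref{thm:main} holds with $\log(1/\alpha_k)$ replaced by $1+e^{-\iota t_k/2}\log(1/\alpha_0)$.
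\end{proposition}

For $\delta=1$ the distance is therefore $\mathcal O(\sqrt{\alpha_k})$ after a transient. This is the order of the lower bound given for $\xi<1$ in \cite[Proposition 4.5]{HWZM}.

\section{Weighted Sums and Their Connection to SA}
\subsection{Normality of matrix-weighted sums}
All the Gaussian approximation in this paper comes from the following theorem, proved in Appendix \ref{app:clt}.

\begin{theorem}\label{thm:clt}
Let $\zeta_0,\dots,\zeta_{k-1}$ be independent random vectors in $\R^q$ with mean zero, identity covariance and $\E\|\zeta_i\|^3\le\beta$. Let $\theta>0$, let $\Theta_i\in\R^{d\times q}$ be deterministic with $\|\Theta_i\|\le\theta$, and put $S=\sum_{i<k}\Theta_i\Theta_i^T$. Then
\[
\dW\Bigl(\sum_{i<k}\Theta_i\zeta_i,\ S^{1/2}Z\Bigr)\le\theta\Bigl(2\sqrt d+\beta\log_2\det(I+\theta^{-2}S)\Bigr).
\]
\end{theorem}

\subsection{The weighted sum behind SA}
Let $\Pi_{i,k}=P_{k-1}\cdots P_i$ for $i<k$, and $\Pi_{k,k}=I$. We compare $y_k$ with
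\begin{equation}\label{eq:z}
z_k=\sum_{i<k}\sqrt{\alpha_i}\,\Pi_{i+1,k}\,b_i.
\end{equation}
This solves $z_{k+1}=P_kz_k+\sqrt{\alpha_k}b_k$ with $z_0=0$, the discrete Ornstein--Uhlenbeck process called DOUG in \cite{HWZM}. Its weights are $\mathcal O(\sqrt{\alpha_k})$ and its covariance is $\mathcal O(1)$. Theorem \ref{thm:clt} turns these two upper bounds into the term $\sqrt{\alpha_k}\log(1/\alpha_k)$.

\section{Proof Sketch}
\subsection{Gaussian approximation of the weighted sum}
Add $\theta Z$ to the sum and replace the summands by Gaussians in turn. At step $i$, the Gaussians already present smooth the test function. The step costs at most $\beta\theta\lambda_i$, where $\lambda_i$ measures the new covariance $\Theta_i\Theta_i^T$ against the Gaussian covariance accumulated so far. The same step multiplies the determinant of that covariance by at least $2^{\lambda_i}$. An upper bound on the final covariance therefore limits the total cost.

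In \cite{HWZM} this part uses the H\"older estimate of \cite{GMS} for the Stein solution. Its constant involves the inverse covariance of $z_k$, which is controlled by proving that the covariance converges to a nonsingular limit. None of these steps is needed here.

\subsection{Comparison of SA with the weighted sum}
The difference $y_k-z_k$ consists of an initial term, a martingale and an accumulated drift. The inputs to the last two at time $i$ are of size at most $CU_i$, where
\begin{equation}\label{eq:U}
U_i=\alpha_i^{\delta/2}+\bar\cE_0\,e^{-\eta t_i}.
\end{equation}
As a function of $t_i$, this sequence decays at rate at most $\iota/2$, while the linear recursion forgets its inputs at rate $\iota$. Hence the accumulated error is at most $CU_k$. The gap between these two rates is the reason that no case distinction arises.

\section{Conclusion and Future Work}
The theorem of \cite{HWZM} follows from a telescoping Lindeberg bound and one unrolling of the recursion. Two questions about the method remain.
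\begin{enumerate}
\item \textbf{Singular noise without the logarithm:} Does Proposition \ref{prop:log} have an equally short proof when $\Sigma_b$ is singular?
\item \textbf{Markovian noise:} Can the determinant potential remove the nondegeneracy assumptions of \cite{ZX1,Seo} in Wasserstein-1 distance?
\end{enumerate}

\begin{thebibliography}{HWZM26}
\bibitem[APS11]{APS} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24, 2011.
\bibitem[Fab68]{Fabian} V.~Fabian. On asymptotic normality in stochastic approximation. \emph{Ann. Math. Statist.} 39:1327--1332, 1968.
\bibitem[FKS26]{FKS} X.~Fang, Y.~Koike and Z.-Y.~Su. Martingale central limit theorems in $p$-Wasserstein distance. arXiv:2609.11557.
\bibitem[GMS18]{GMS} T.~Gallou\"et, G.~Mijoule and Y.~Swan. Regularity of solutions of the Stein equation and rates in the multivariate central limit theorem. arXiv:1805.01720.
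\bibitem[HWZM26]{HWZM} S.~U.~Haque, Z.~Wang, Z.~Zhang and S.~T.~Maguluri. How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906.
\bibitem[KS26]{KS} S.~T.~Kong and R.~Srikant. Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445.
\bibitem[LW82]{LW} T.~L.~Lai and C.~Z.~Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10:154--166, 1982.
\bibitem[Lin22]{Lin} J.~W.~Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15:211--225, 1922.
\bibitem[Rai18]{Raic} M.~Rai\v{c}. A multivariate central limit theorem for Lipschitz and smooth test functions. arXiv:1812.08268.
\bibitem[RM51]{RM} H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22:400--407, 1951.
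\bibitem[R\"ol17]{Rollin} A.~R\"ollin. On quantitative bounds in the mean martingale central limit theorem. arXiv:1710.09115.
\bibitem[Seo26]{Seo} J.~Seo. Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144.
\bibitem[WWN+26]{Wang} Z.~Wang, Y.~Wang, I.~Narang, F.~Wang, Y.~Wang and S.~T.~Maguluri. Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960.
\bibitem[WWR25]{WWR} W.~Wu, Y.~Wei and A.~Rinaldo. Uncertainty quantification for Markov chain induced martingales with application to temporal difference learning. arXiv:2502.13822.
\bibitem[ZX26a]{ZX1} Y.~Zhang and Q.~Xie. Gaussian approximation in Wasserstein-$p$: Markovian martingale differences and stochastic approximation. arXiv:2609.09480.
\bibitem[ZX26b]{ZX2} Y.~Zhang and Q.~Xie. Steady-state convergence of stochastic approximation. arXiv:2609.14922.
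\end{thebibliography}

\appendix
\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:clt}}\label{app:clt}
Let $g_0,\dots,g_{k-1}$ be standard Gaussian vectors in $\R^q$, with $Z$, the $g_i$ and the $\zeta_i$ all independent. For $0\le i\le k$ define
\[
S_i=\theta^2I+\sum_{j<i}\Theta_j\Theta_j^T,\qquad
G_i=\theta Z+\sum_{j<i}\Theta_jg_j\sim\mathcal N(0,S_i),\qquad
H_i=G_i+\sum_{i\le j<k}\Theta_j\zeta_j.
\]
The vectors $H_0-\theta Z$ and $H_k-\theta Z$ have the two laws in the theorem. The distance to be bounded is therefore at most $2\theta\sqrt d+\dW(H_0,H_k)$. For $i<k$ put $\lambda_i=\|\Theta_i^TS_i^{-1}\Theta_i\|$. Since $S_i\succeq\theta^2I$, we have $\lambda_i\le1$.

\textbf{One replacement.} Fix $i<k$ and a 1-Lipschitz function $h$. Let $T=\sum_{i<j<k}\Theta_j\zeta_j$ and $f(x)=\E h(x+G_i+T)$. By independence,
\[
\E h(H_i)-\E h(H_{i+1})=\E f(\Theta_i\zeta_i)-\E f(\Theta_ig_i).
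\]
The function $f$ is the convolution of a Lipschitz function with the density of $G_i$, so it is smooth. Differentiating that density twice in a direction $v$ gives
\[
v^T\nabla^2f(x)\,v=\E\Bigl[h(x+G_i+T)\bigl((v^TS_i^{-1}G_i)^2-v^TS_i^{-1}v\bigr)\Bigr].
\]
Since $h$ is 1-Lipschitz and $\E(v^TS_i^{-1}G_i)^2=v^TS_i^{-1}v$, the right side is Lipschitz in $x$ with constant $2v^TS_i^{-1}v$. Taylor's formula then yields
\[
\Bigl|f(v)-f(0)-v^T\nabla f(0)-\tfrac12v^T\nabla^2f(0)v\Bigr|
\le2\|v\|\,v^TS_i^{-1}v\int_0^1s(1-s)\,ds=\tfrac13\|v\|\,v^TS_i^{-1}v.
\]
For $v=\Theta_iw$ this is at most $\frac13\|\Theta_i\|\lambda_i\|w\|^3$. Apply it with $w=\zeta_i$ and $w=g_i$. The two Taylor polynomials have the same expectation, because the first two moments agree. Also, by the Cauchy--Schwarz and Jensen inequalities, $\E\|g_i\|^3\le q\sqrt{q+2}\le2q^{3/2}\le2\beta$. Hence $|\E h(H_i)-\E h(H_{i+1})|\le\beta\|\Theta_i\|\lambda_i$. Summing over $i$ gives
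\begin{equation}\label{eq:swap}
\dW\Bigl(\sum_{i<k}\Theta_i\zeta_i,\ S^{1/2}Z\Bigr)\le2\theta\sqrt d+\beta\sum_{i<k}\|\Theta_i\|\lambda_i.
\end{equation}

\textbf{Telescoping.} The identity $\det(I+XY)=\det(I+YX)$ and the inequality $1+\lambda\ge2^\lambda$ on $[0,1]$ give
\[
\frac{\det S_{i+1}}{\det S_i}=\det(I+\Theta_i^TS_i^{-1}\Theta_i)\ge1+\lambda_i\ge2^{\lambda_i}.
\]
Therefore
\begin{equation}\label{eq:pot}
\sum_{i<k}\lambda_i\le\log_2\frac{\det S_k}{\det S_0}=\log_2\det(I+\theta^{-2}S).
\end{equation}
Inserting this and $\|\Theta_i\|\le\theta$ into \eqref{eq:swap} proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Translate so that $x^*=0$, and assume \eqref{eq:cond} with $\bar\alpha$ small enough. We use two elementary lemmas, both proved in Appendix \ref{app:aux}. Since $t_{i+1}-t_i\le1$, replacing $t_{i+1}$ by $t_i$ in an exponent only changes $C$; we do so without further comment.

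\begin{lemma}\label{lem:step}
Let $\rho_k=\sqrt{\alpha_k/\alpha_{k+1}}$. For $0\le i\le k$ and $c>0$:
\begin{enumerate}
\item[(a)] $0\le\rho_k-1\le\kappa\alpha_k$ and $|\rho_k-1-\epsilon_k|\le C\alpha_k^2$;
\item[(b)] $\sqrt{\alpha_i}\le e^{\kappa(t_k-t_i)}\sqrt{\alpha_k}$;
\item[(c)] $\sum_{j<k}\alpha_je^{-c(t_k-t_j)}\le1/c$;
\item[(d)] $\|\Pi_{i,k}\|\le Ce^{-\iota(t_k-t_i)}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:mse}
Let $m_k=(\E\|x_k\|^2)^{1/2}$, and let $U_k$ be as in \eqref{eq:U}. Then $m_k\le CU_k$ and $m_k^{1+\delta}\le C\sqrt{\alpha_k}\,U_k$.
\end{lemma}

\textbf{Step 1: from $y_k$ to $z_k$.} Dividing \eqref{eq:SA} at time $i$ by $\sqrt{\alpha_{i+1}}$ gives
\[
y_{i+1}=\rho_i\bigl[(I+\alpha_iJ)y_i+\sqrt{\alpha_i}\,(R(x_i)+A_i+b_i)\bigr]
=P_iy_i+\sqrt{\alpha_i}\,(b_i+N_i)+\alpha_iD_i,
\]
where
\[
N_i=\rho_iA_i+(\rho_i-1)b_i,\qquad
D_i=\Bigl(\frac{\rho_i-1-\epsilon_i}{\alpha_i}I+(\rho_i-1)J\Bigr)y_i+\frac{\rho_iR(x_i)}{\sqrt{\alpha_i}}.
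\]
The $N_i$ are martingale differences. The matrix multiplying $y_i$ in $D_i$ has norm at most $C\alpha_i$, by Lemma \ref{lem:step}(a). The bound $\|R(x)\|\le C\|x\|^{1+\delta}$ holds for every $x$: it is assumed for $\|x\|<r$, and for $\|x\|\ge r$ it follows from $\|R(x)\|\le(L_F+\|J\|)\|x\|$. So Jensen's inequality and Lemma \ref{lem:mse} give
\[
(\E\|N_i\|^2)^{1/2}\le C(m_i+\alpha_i)\le CU_i,\qquad
\E\|D_i\|\le C\Bigl(\sqrt{\alpha_i}\,m_i+\frac{m_i^{1+\delta}}{\sqrt{\alpha_i}}\Bigr)\le CU_i.
\]
Unrolling the recursion and subtracting \eqref{eq:z}, we get
\[
y_k-z_k=\Pi_{0,k}y_0+\sum_{i<k}\sqrt{\alpha_i}\,\Pi_{i+1,k}N_i+\sum_{i<k}\alpha_i\Pi_{i+1,k}D_i.
\]
Both $\delta\kappa$ and $\eta$ are at most $\iota/2$, so Lemma \ref{lem:step}(b) gives $U_i\le e^{\iota(t_k-t_i)/2}U_k$. By Lemma \ref{lem:step}(d), it follows that $\|\Pi_{i+1,k}\|U_i\le CU_ke^{-\iota(t_k-t_i)/2}$. Use orthogonality of the $N_i$ in the first sum and the triangle inequality in the second. With Lemma \ref{lem:step}(c), we obtain
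\begin{equation}\label{eq:lin}
\E\|y_k-z_k\|\le C\sqrt{\cE_0}\,e^{-\iota t_k}
+CU_k\Bigl(\sum_{i<k}\alpha_ie^{-\iota(t_k-t_i)}\Bigr)^{1/2}
+CU_k\sum_{i<k}\alpha_ie^{-\iota(t_k-t_i)/2}\le CU_k.
\end{equation}

\textbf{Step 2: from $z_k$ to a Gaussian.} Let $S$ be the covariance of $z_k$. We claim that
\begin{equation}\label{eq:doug}
\dW(z_k,S^{1/2}Z)\le C\sqrt{\alpha_k}\log(1/\alpha_k).
\end{equation}
This is trivial if $\Sigma_b=0$. Otherwise write $\Sigma_b=BB^T$, with $B\in\R^{d\times q}$ of rank $q$. Almost surely $b_i$ lies in the range of $B$, so $b_i=B\zeta_i$ with $\zeta_i=(B^TB)^{-1}B^Tb_i$. These vectors are i.i.d.\ with mean zero, identity covariance and $\E\|\zeta_i\|^3\le C$. Thus $z_k=\sum_{i<k}\Theta_i\zeta_i$, where $\Theta_i=\sqrt{\alpha_i}\,\Pi_{i+1,k}B$. By Lemma \ref{lem:step}(d) and (b),
\begin{equation}\label{eq:weights}
\|\Theta_i\|\le C\sqrt{\alpha_i}\,e^{-\iota(t_k-t_i)}\le C\sqrt{\alpha_k}\,e^{-\iota(t_k-t_i)/2}.
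\end{equation}
The first bound and Lemma \ref{lem:step}(c) give $\|S\|\le\sum_{i<k}\|\Theta_i\|^2\le C$. The second allows $\theta=C\sqrt{\alpha_k}$ in Theorem \ref{thm:clt}. Then $\det(I+\theta^{-2}S)\le(1+C/\alpha_k)^d$, and \eqref{eq:doug} follows because $\alpha_k\le1/2$.

\textbf{Step 3: the initial covariance.} Unrolling \eqref{eq:Sigma} gives $\Sigma_k=S+\Pi_{0,k}\Sigma_0\Pi_{0,k}^T$. So $\Sigma_k^{1/2}Z$ has the law of $S^{1/2}Z+\Pi_{0,k}\Sigma_0^{1/2}Z'$, with $Z'$ an independent copy of $Z$. Since $\operatorname{Tr}\Sigma_0=\cE_0$,
\[
\dW(S^{1/2}Z,\Sigma_k^{1/2}Z)\le\|\Pi_{0,k}\|\sqrt{\cE_0}\le CU_k.
\]
Adding this to \eqref{eq:lin} and \eqref{eq:doug} proves \eqref{eq:main}.\qed

\subsection{Proof of Corollary \ref{cor:source}}\label{app:cor}
In each case $\alpha_0=\alpha/K^\xi$ is as small as we wish. We check the condition on $\kappa$ and bound $t_k$ from below by an integral.
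\begin{enumerate}
\item If $\xi=0$, then $\kappa=0$ and $t_k=\alpha k$.
\item If $0<\xi<1$, then $\kappa\to0$ as $K\to\infty$, and $t_k\ge\frac{\alpha}{1-\xi}(n^{1-\xi}-K^{1-\xi})$.
\item If $\xi=1$, then $\kappa=1/(2\alpha)$, so the two hypotheses on $\alpha$ say exactly that $\kappa<\frac14\min(\iota,3\delta\gamma)$. Also $t_k\ge\alpha\log(n/K)$.
\end{enumerate}
It remains to replace $\bar\cE_0$ by $\cE_0$ in \eqref{eq:main}. In case 1, once $\alpha$ is small, $\cE_0=\E\|x_0-x^*\|^2/\alpha$ is either zero or at least one, so $\bar\cE_0\le2\cE_0$. In cases 2 and 3, use $\bar\cE_0\le2+2\cE_0$. Since $\kappa\le\eta$, Lemma \ref{lem:step}(b) gives $e^{-\eta t_k}\le\sqrt{\alpha_k/\alpha_0}=(K/n)^{\xi/2}$. The extra term $2e^{-\eta t_k}$ is therefore absorbed by the middle term.\qed

\subsection{Proof of Proposition \ref{prop:log}}\label{app:log}
Only Step 2 changes: we estimate the sum in \eqref{eq:swap} more carefully. Now $B$ is invertible. Since $\|P_j-I\|\le C\alpha_j$, we have $\|P_j^{-1}\|\le e^{C\alpha_j}$ when $\bar\alpha$ is small. For $j<i<k$ with $t_i-t_j\le2$, the matrix
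\[
\Theta_j^{-1}\Theta_i=\sqrt{\alpha_i/\alpha_j}\;B^{-1}(P_i\cdots P_{j+1})^{-1}B
\]
therefore has norm at most $C\sqrt{\alpha_i/\alpha_j}$. Equivalently, $\alpha_j\Theta_i\Theta_i^T\preceq C\alpha_i\Theta_j\Theta_j^T$.

If $t_i\ge1$, the step-sizes $\alpha_j$ over these $j$ add up to at least one. Summing over $j$ gives $\Theta_i\Theta_i^T\preceq C\alpha_iS_i$, that is, $\lambda_i\le C\alpha_i$. By \eqref{eq:weights} and Lemma \ref{lem:step}(c), the indices with $t_i\ge1$ contribute at most $C\sqrt{\alpha_k}$ to \eqref{eq:swap}.

If $t_i<1$, then $\|\Theta_i\|\le C\sqrt{\alpha_k}\,e^{-\iota t_k/2}$. By \eqref{eq:pot}, these indices contribute at most $C\sqrt{\alpha_k}\,e^{-\iota t_k/2}\log(1/\alpha_k)$. Finally, $\log(1/\alpha_k)\le\log(1/\alpha_0)+2\kappa t_k$ by Lemma \ref{lem:step}(b), and $t_ke^{-\iota t_k/2}\le C$.\qed

\section{Auxiliary Lemmas}\label{app:aux}
\begin{proof}[Proof of Lemma \ref{lem:step}]
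(a) This is trivial for $\xi=0$. For $\xi>0$, Taylor's formula for $\rho_k=(1+\frac1{k+K})^{\xi/2}\ge1$ gives
\[
0\le1+\epsilon_k-\rho_k\le\frac{\xi}{4(k+K)^2}=\frac{\epsilon_k^2}{\xi}.
\]
Now use $\epsilon_k\le\kappa\alpha_k$ and $\kappa\le\iota/4$.

(b) Multiply the inequalities $\rho_j\le e^{\kappa\alpha_j}$ over $i\le j<k$.

(c) The $j$th term is at most $\int_{t_j}^{t_{j+1}}e^{-c(t_k-s)}\,ds$.

(d) Using $JV+VJ^T=-I\preceq-4\iota V$ and $\epsilon_j\le\iota\alpha_j/4$, we have for small $\bar\alpha$
\[
P_jVP_j^T=(1+\epsilon_j)^2V-(1+\epsilon_j)\alpha_jI+\alpha_j^2JVJ^T
\preceq\bigl(1-\tfrac72\iota\alpha_j+C\alpha_j^2\bigr)V\preceq e^{-2\iota\alpha_j}V.
\]
Iterating gives $\Pi_{i,k}V\Pi_{i,k}^T\preceq e^{-2\iota(t_k-t_i)}V$. The claim follows because $V$ is positive definite.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mse}]
Apply the smoothness inequality for $\Phi$ to \eqref{eq:SA} and condition on $\cF_k$. The term linear in $M_k$ vanishes, and $\E[\|F(x_k)+M_k\|_s^2\mid\cF_k]\le C(1+\Phi(x_k))$. Hence, for small $\bar\alpha$,
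\[
\E\Phi(x_{k+1})\le(1-2\gamma\alpha_k+C\alpha_k^2)\,\E\Phi(x_k)+C\alpha_k^2\le e^{-7\gamma\alpha_k/4}\,\E\Phi(x_k)+C\alpha_k^2.
\]
Since $\kappa\le3\gamma/4$, Lemma \ref{lem:step}(b) gives $\alpha_i\le\alpha_ke^{3\gamma(t_k-t_i)/2}$. Unrolling and applying Lemma \ref{lem:step}(c), we get
\[
m_k^2\le C\alpha_0\cE_0e^{-7\gamma t_k/4}+C\alpha_k\sum_{i<k}\alpha_ie^{-\gamma(t_k-t_i)/4}
\le C\bigl(\alpha_k+\alpha_0\cE_0e^{-3\gamma t_k/2}\bigr).
\]
Taking square roots gives $m_k\le CU_k$. Raising to the power $(1+\delta)/2$ instead, and using $\alpha_0\le1$, gives
\[
m_k^{1+\delta}\le C\alpha_k^{(1+\delta)/2}+C\,\cE_0^{(1+\delta)/2}e^{-3\gamma t_k/4}\cdot\sqrt{\alpha_0}\,e^{-3\delta\gamma t_k/4}.
\]
Since $\kappa\le3\delta\gamma/4$, Lemma \ref{lem:step}(b) shows that $\sqrt{\alpha_0}\,e^{-3\delta\gamma t_k/4}\le\sqrt{\alpha_k}$. Hence $m_k^{1+\delta}\le C\sqrt{\alpha_k}\,U_k$.
\end{proof}

\end{document}
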